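\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\SPN}{\mathcal{SPN}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{When Doubly Nonnegative and Moment Relaxations Give the Convex Envelope of Every Quadratic Function on a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex relaxation of a quadratic program induces a convex underestimator of the objective function. For three types of relaxation, we determine all polytopes on which this underestimator is the convex envelope for every quadratic objective. For the doubly nonnegative relaxation, they are the polytopes with at most four facets; we also settle the case of unbounded polyhedra. Some level of the moment hierarchy of Schm\"udgen type has this property if and only if the polytope has dimension at most two or is an affine image of a tetrahedron, a triangular prism or the three-dimensional cube. On the cube, degree six suffices. On every polytope outside this list, there is a single objective whose envelope is missed at all levels. The doubly nonnegative relaxation written in vertex weights has the property if and only if the dimension is at most three. The positive results in dimension three rest on an extension of Diananda's theorem from order four to rank four: a copositive matrix of any order with at most two positive eigenvalues, or at most one negative eigenvalue, is the sum of a positive semidefinite matrix and a nonnegative matrix.
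\end{abstract}

\section{Introduction}

Consider the quadratic program
\[
(QP)\qquad \min\ \{q(x): x\in S\},
\]
where $Q$ is a symmetric matrix and
\[
q(x)=x^TQx+2c^Tx,\qquad S=\{x\in\R^n: Ax=b,\ x\ge 0\}\neq\emptyset .
\]
The \emph{convex envelope} $f_S$ is the largest convex function on $S$ that does not exceed $q$. Y{\i}ld{\i}r{\i}m~\cite{Y} studied lifted relaxations of (QP) through the convex underestimators of $q$ that they induce on $S$. He showed that Burer's copositive reformulation~\cite{Burer} induces $f_S$, provided that $q$ has no direction of negative curvature in the recession cone of $S$. The doubly nonnegative relaxation then does the same when $n\le 4$, with an additional assumption if $n=4$ and $S$ is unbounded.

We ask on which feasible regions a semidefinite relaxation induces the convex envelope of \emph{every} quadratic function. On a polytope, this amounts to asking that the relaxation describe $\conv\{(x,xx^T):x\in S\}$ exactly. We obtain the following results.

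\begin{enumerate}
\item A copositive matrix with at most two positive eigenvalues, or at most one negative eigenvalue, is the sum of a positive semidefinite matrix and a nonnegative matrix (Theorem~\ref{thm:inertia}). This covers all copositive matrices of rank at most four, whatever their order. Both eigenvalue counts are best possible.

\item The doubly nonnegative relaxation induces $f_S$ for every $q$ without recession directions of negative curvature if and only if the homogenization of $S$ has at most four facets (Theorem~\ref{thm:dnn}). A polytope has as many facets as its homogenization.

\item On a polytope $S$, some fixed level of the moment hierarchy of Schm\"udgen type induces $f_S$ for every $q$ if and only if $\dim S\le2$ or $S$ is affinely isomorphic to a tetrahedron, a product of a triangle and a segment, or $[0,1]^3$. For these three solids, degrees $2$, $4$ and $6$ suffice. On any other polytope there is a single $q$ whose envelope is induced by no level (Theorem~\ref{thm:levels}).

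\item On a polytope $S$, the doubly nonnegative relaxation in vertex weights induces $f_S$ for every $q$ if and only if $\dim S\le3$ (Theorem~\ref{thm:vertex}). In any dimension, it induces $f_S$ whenever $Q$ has at most one positive eigenvalue on the direction space of $S$ (Proposition~\ref{prop:exact}).
\end{enumerate}

We now place these results in the literature. Diananda~\cite{Diananda} proved the decomposition in the first item for matrices of order at most four, and the Horn matrix shows that it fails in order five~\cite{HN}. Jargalsaikhan~\cite{Jarg} showed that an indefinite copositive matrix with one positive eigenvalue is nonnegative, and reduced strict copositivity with one negative eigenvalue to convex programming. Our argument for one negative eigenvalue is a variant of the S-lemma. The main new case is that of two positive eigenvalues. Its proof uses a discrete version of the cosmological time function of Lorentzian geometry~\cite{AGH}. Other classes of matrices with such a decomposition, or with an exact doubly nonnegative relaxation on the simplex, appear in~\cite{BDDK,GY}.

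Anstreicher and Burer~\cite{AB} proved that the doubly nonnegative relaxation is exact on simplices with at most four vertices and on the square, but not on the cube. They described the hull over a three-dimensional polytope by means of a triangulation. Valid constraints for the cube that need no triangulation were developed in~\cite{BL,AP}. Khajavirad~\cite{Kha} gave exact formulations for classes of box-constrained problems, including those in which at most two diagonal entries of $Q$ are positive. We know of no earlier proof that a fixed level of the standard hierarchy is exact on the cube. The formulation in vertex weights was considered for linear relaxations in~\cite{QY}.

The moment hierarchy is due to Lasserre~\cite{Las}, and it was used to approximate convex envelopes in~\cite{LL}. Every copositive matrix of order five has a sum-of-squares certificate of some degree~\cite{SV}, but the degree cannot be bounded~\cite{DDGH}, and this cone has no semidefinite representation at all~\cite{BKT}. Our obstruction at a vertex is a scaling argument in the spirit of~\cite{DDGH}. The obstruction that excludes most simple three-dimensional polytopes is of a different kind: it is located at a point outside the polytope.

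Section~\ref{sec:prelim} introduces the underestimators and their certificates. Section~\ref{sec:inertia} proves the theorem on copositive matrices. Sections~\ref{sec:exact} and~\ref{sec:inexact} give the positive and the negative results, which are assembled in Section~\ref{sec:class}. Section~\ref{sec:conc} lists some open questions.

\subsection{Notation}

The all-ones vector is $e$, the unit vectors are $e^1,e^2,\ldots$, the Euclidean norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a multi-index $\beta$ we write $|\beta|=\sum_j\beta_j$ and $g^\beta=\prod_j g_j^{\beta_j}$. The \emph{direction space} of $S$ is the linear subspace parallel to $\aff S$. Eigenvalues are counted with multiplicity. A \emph{quadratic} is a polynomial of degree at most two. An \emph{affine minorant} of $q$ is an affine function $a$ with $a\le q$ on $S$.

\section{Preliminaries}\label{sec:prelim}

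\subsection{Cones of Matrices and Polynomials}

A symmetric matrix $M$ is \emph{copositive} if $y^TMy\ge0$ for all $y\ge0$. It is \emph{strictly copositive} if the inequality is strict for all nonzero $y\ge 0$. We use three closed cones of symmetric $n\times n$ matrices. The cone $\CP^n$ is generated by the matrices $yy^T$ with $y\ge 0$. The cone $\cD^n$ consists of the positive semidefinite matrices with nonnegative entries. Its dual cone $\SPN^n$ consists of the sums of a positive semidefinite matrix and a nonnegative matrix.

For $n\le4$ we have $\cD^n=\CP^n$~\cite{Diananda}. The Horn matrix $H$ is the circulant with first row $(1,-1,1,1,-1)$. It is copositive and does not lie in $\SPN^5$~\cite{HN}. Bordering $H$ with zeros and adding a small multiple of $ee^T$ gives, for every $n\ge5$, a strictly copositive matrix outside $\SPN^n$.

Let $P\subseteq\R^d$ be a $d$-dimensional polyhedron that contains no line, with facet inequalities $g_1\ge0,\ldots,g_s\ge0$. For $r\ge2$ put
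\[
T_r(P)=\Big\{\sum_{|\beta|\le r} g^\beta\sigma_\beta:\ \sigma_\beta\text{ is a sum of squares},\ \deg(g^\beta\sigma_\beta)\le r\Big\}.
\]
Every term in such a sum is nonnegative on $P$, so the sum vanishes identically only if all terms do. Hence $T_r(P)$ is the image of a product of semidefinite cones under a linear map that sends no nonzero element of the product to zero. It is therefore closed. We apply these definitions to $S$ by identifying $\aff S$ with $\R^d$, where $d=\dim S$.

By a \emph{proper cone} we mean a full-dimensional pointed polyhedral cone $C$. If its facets are defined by linear forms $g_j\ge0$, let $\cT(C)$ be the set of quadratic forms
\[
\sigma+\sum_{i,j}c_{ij}g_ig_j,\qquad \sigma\text{ positive semidefinite},\quad c_{ij}\ge0 .
\]
This set is closed for the same reason.

The \emph{homogenization} $\widehat P$ is the closure of the cone generated by $\{1\}\times P$. It is a proper cone. It has one facet for each facet of $P$, and one more if the recession cone of $P$ has dimension $d$. For a quadratic $p$, let $\widehat p(x_0,x)=x_0^2\,p(x/x_0)$. Then
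\begin{equation}\label{eq:hom}
p\ge0\text{ on }P\iff \widehat p\ge0\text{ on }\widehat P,\qquad p\in T_2(P)\iff \widehat p\in\cT(\widehat P).
\end{equation}
Up to a linear change of coordinates, a proper cone is the homogenization of each of its bounded cross-sections.

\subsection{Underestimators and Certificates}

For $r\ge2$, let $\cL_r$ be the set of linear functionals $L$, defined on the polynomials in $x$ of degree at most $r$, such that $L(1)=1$ and
\[
L\big(p\,(Ax-b)_i\big)=0\ \text{ if }\deg p\le r-1,\qquad L(x^\beta p^2)\ge0\ \text{ if }|\beta|+2\deg p\le r .
\]
Minimizing $L(q)$ over $\cL_r$ is \emph{level $r$} of the moment hierarchy of Schm\"udgen type. Thus our levels are indexed by degree. Following~\cite{Y}, we fix the first moments and define
\[
\ell_r(\tilde x)=\inf\{L(q): L\in\cL_r,\ L(x_j)=\tilde x_j\text{ for all }j\},\qquad \tilde x\in S .
\]
These functions are convex, and point evaluations show that they do not exceed $q$. Hence $\ell_2\le\ell_3\le\cdots\le f_S$. Level two is the doubly nonnegative relaxation, with matrix variable $Y=L\big((1,x)(1,x)^T\big)\in\cD^{n+1}$.

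\begin{lemma}\label{lem:intrinsic}
A linear functional $L$ with $L(1)=1$ belongs to $\cL_r$ if and only if $L(p)$ depends only on the restriction of $p$ to $\aff S$ and $L$ is nonnegative on $T_r(S)$.
\end{lemma}

\begin{proof}
Let $L\in\cL_r$, and suppose that $x_j$ vanishes on $S$. By linear programming duality, there is $w\ge0$ with $w_j>0$ such that $w^Tx=0$ whenever $Ax=b$. For $|\beta|\le r-1$, the nonnegative numbers $w_iL(x_ix^\beta)$ sum to zero, so $L(x_jx^\beta)=0$. The equations $Ax=b$ and the coordinates that vanish on $S$ define $\aff S$. Hence $L$ annihilates every polynomial of degree at most $r$ that vanishes on $\aff S$.

On $\aff S$, each facet function is a positive multiple of a coordinate. By the Farkas lemma, each coordinate is a nonnegative combination of $1$ and the facet functions. So the products $x^\beta p^2$ of degree at most $r$ generate exactly $T_r(S)$. Both implications follow.
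\end{proof}

\begin{lemma}\label{lem:dual}
Let $r\ge2$.
\begin{enumerate}
\item If $a$ is affine and $q-a\notin T_r(S)$, then $\ell_r(\tilde x)<a(\tilde x)$ for some $\tilde x\in S$.
\item If $S$ is a polytope, then $\ell_r=f_S$ if and only if $q-a\in T_r(S)$ for every affine minorant $a$ of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T_r(S)$ is closed, some $L$ is nonnegative on it and has $L(q-a)<0$. After adding a small multiple of the evaluation at a point of $S$ and rescaling, we may assume $L(1)=1$. Then $L\in\cL_r$ by Lemma~\ref{lem:intrinsic}. The point $\tilde x=(L(x_j))_j$ lies in $S$, and $\ell_r(\tilde x)\le L(q)<a(\tilde x)$. This proves the first assertion, and also the ``only if'' part of the second, since $a\le f_S$ for every affine minorant $a$.

Conversely, $q-a\in T_r(S)$ implies $\ell_r\ge a$. On a polytope, $f_S$ is the supremum of the affine minorants of $q$, so $\ell_r\ge f_S$.
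\end{proof}

\section{Copositive Matrices with Small Inertia}\label{sec:inertia}

We first treat one negative eigenvalue. Here the argument works on any proper cone, which will be needed for polygons.

\begin{lemma}\label{lem:oneneg}
Let $p$ be a quadratic form with at most one negative eigenvalue. If $p\ge0$ on a proper cone $C$, then $p\in\cT(C)$.
\end{lemma}

\begin{proof}
Write $p(y)=\|Uy\|^2-t(y)^2$ with $t$ linear. Then $\|Uy\|\ge\pm t(y)$ on $C$. Apply the minimax theorem on the product of the unit ball and a bounded cross-section of $C$. It gives vectors $u,v$ of norm at most one such that
\[
g(y)=u^TUy-t(y)\qquad\text{and}\qquad g'(y)=v^TUy+t(y)
\]
are nonnegative on $C$. By the Farkas lemma, $gg'\in\cT(C)$.

As $\cT(C)$ is closed, it suffices to prove the assertion with $U$ replaced by $(1+\eta)U$ for each $\eta>0$. Dividing $u$ and $v$ by $1+\eta$ leaves $g$ and $g'$ unchanged, so we may assume $\|u\|,\|v\|<1$. Append two zero rows to $U$. Extend $u$ to a unit vector using the first new coordinate, and $v$ using the second. Then $s=(u+v)/2$ and $w=(u-v)/2$ are nonzero and orthogonal, and $\|s\|^2+\|w\|^2=1$.

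For any $y$, write $h=Uy$ and $t=t(y)$. The inequalities of Bessel and Cauchy--Schwarz give
\[
\|h\|^2\ge\frac{(s^Th)^2}{\|s\|^2}+\frac{(w^Th)^2}{\|w\|^2},\qquad
t^2\le\frac{(t-w^Th)^2}{\|s\|^2}+\frac{(w^Th)^2}{\|w\|^2}.
\]
Subtracting, we obtain $p(y)\ge g(y)g'(y)/\|s\|^2$ for all $y$. So $p-gg'/\|s\|^2$ is positive semidefinite.
\end{proof}

For two positive eigenvalues we use a reverse triangle inequality.

\begin{lemma}\label{lem:reverse}
Let $M=U^TU-W^TW$ be strictly copositive with unit diagonal, where $U$ has two rows. Suppose that the columns $u^1,\ldots,u^n$ of $U$ lie in the open upper half-plane and are ordered by nondecreasing polar angle. Write $i\prec j$ if $i<j$ and $M_{ij}<1$, and in this case put $\theta_{ij}=\arccos M_{ij}\in(0,\pi)$. Then $i\prec j\prec k$ implies
\[
i\prec k\qquad\text{and}\qquad\theta_{ik}\ge\theta_{ij}+\theta_{jk}.
\]
\end{lemma}

\begin{proof}
Strict copositivity gives $M_{ij}>-1$, so the angles are well defined. Put $\alpha=\theta_{ij}$, $\beta=\theta_{jk}$, and
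\[
y=\frac{e^i-\cos\alpha\,e^j}{\sin\alpha},\qquad z=\frac{e^k-\cos\beta\,e^j}{\sin\beta},\qquad \gamma=y^TMz .
\]
Then $y^TMy=z^TMz=1$ and $y^TMe^j=z^TMe^j=0$. Moreover,
\begin{equation}\label{eq:cos}
M_{ik}=\cos\alpha\cos\beta+\gamma\sin\alpha\sin\beta .
\end{equation}

By the ordering of the columns, $u^j=su^i+tu^k$ for some $s,t\ge0$, not both zero. The vector $w=se^i+te^k-e^j$ satisfies $Uw=0$, so $w^TMw\le0$. We can write $w=\kappa e^j+s'y+t'z$, where $s'=s\sin\alpha$, $t'=t\sin\beta$ and $\kappa\in\R$. Thus
\[
\kappa^2+s'^2+t'^2+2\gamma s't'\le0 .
\]
This forces $s't'>0$ and $\gamma\le-1$. By \eqref{eq:cos}, $M_{ik}\le\cos(\alpha+\beta)$.

If $\alpha+\beta\ge\pi$, then the vector
\[
\sin\alpha\sin\beta\,(y+z)=\sin\beta\,e^i+\sin\alpha\,e^k-\sin(\alpha+\beta)\,e^j
\]
is nonnegative and nonzero. But $(y+z)^TM(y+z)=2+2\gamma\le0$, contrary to strict copositivity. Hence $0<\alpha+\beta<\pi$. Both assertions now follow from $M_{ik}\le\cos(\alpha+\beta)$.
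\end{proof}

\begin{theorem}\label{thm:inertia}
Let $M$ be a copositive $n\times n$ matrix with at most two positive eigenvalues or at most one negative eigenvalue. Then $M\in\SPN^n$. In particular, every copositive matrix of rank at most four belongs to $\SPN^n$.
\end{theorem}

\begin{proof}
The case of at most one negative eigenvalue is Lemma~\ref{lem:oneneg} with $C=\R^n_+$. In the other case, write $M=U^TU-W^TW$, where $U$ has two rows.

Suppose first that $U\mu=0$ for some vector $\mu$ with positive entries. Copositivity gives $W\mu=0$, so $M\mu=0$. Any vector becomes nonnegative when a large multiple of $\mu$ is added to it. Hence $M$ is positive semidefinite.

Otherwise, Stiemke's lemma gives a nonzero $u\in\R^2$ with $U^Tu\ge0$. After a rotation of $\R^2$, the second row of $U$ is nonnegative. Adding $\eta e^T$ to this row, with $\eta>0$, increases $y^TMy$ by at least $\eta^2(e^Ty)^2$ for $y\ge0$. Since $\SPN^n$ is closed, we may therefore assume that $M$ is strictly copositive and that the second row of $U$ is positive. Positive diagonal scalings and simultaneous permutations of rows and columns preserve $\SPN^n$. So we may assume all the hypotheses of Lemma~\ref{lem:reverse}.

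Define
\[
\varphi_j=\max\{\theta_{ij}: i\prec j\}\in[0,\pi),
\]
where the maximum of the empty set is zero. We claim that $i\prec j$ implies $\varphi_j\ge\varphi_i+\theta_{ij}$. This is clear if $\varphi_i=0$. If not, then $\varphi_i=\theta_{hi}$ for some $h\prec i$, and Lemma~\ref{lem:reverse} gives $\varphi_j\ge\theta_{hj}\ge\theta_{hi}+\theta_{ij}$.

For $i\prec j$ we thus have $\theta_{ij}\le\varphi_j-\varphi_i<\pi$, and so
\[
\cos(\varphi_i-\varphi_j)\le M_{ij}.
\]
The same inequality holds for all other pairs $i\le j$, because then $M_{ij}\ge1$. The matrix with entries $\cos(\varphi_i-\varphi_j)$ is the Gram matrix of the vectors $(\cos\varphi_i,\sin\varphi_i)$. Hence $M\in\SPN^n$.

Finally, a matrix with at least three positive and at least two negative eigenvalues has rank at least five.
\end{proof}

The Horn matrix has the simple eigenvalue $1$ and the double eigenvalues $1\pm\sqrt5$. It has three positive and two negative eigenvalues, so none of the bounds in Theorem~\ref{thm:inertia} can be relaxed.

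\section{Exact Relaxations}\label{sec:exact}

Throughout this section, $S$ is a polytope with vertices $v^1,\ldots,v^N$, and $V$ is the matrix with these columns. Substituting $x=V\lambda$ turns (QP) into a problem on the unit simplex. The doubly nonnegative relaxation of that problem induces the convex underestimator
\[
\ell_V(\tilde x)=\min\{\langle V^TQV,\Lambda\rangle+2c^T\tilde x:\ \Lambda\in\cD^N,\ e^T\Lambda e=1,\ V\Lambda e=\tilde x\},\qquad\tilde x\in S .
\]
For a quadratic $p$, let $M(p)$ be the matrix of the quadratic form $\lambda\mapsto\widehat p(e^T\lambda,V\lambda)$. It is copositive if $p\ge0$ on $S$. For every $\Lambda$ that is feasible above and every affine function $a$,
\begin{equation}\label{eq:vertex}
\langle M(q-a),\Lambda\rangle=\langle V^TQV,\Lambda\rangle+2c^T\tilde x-a(\tilde x).
\end{equation}

\begin{proposition}\label{prop:exact}
Let $S$ be a polytope. Suppose that $\dim S\le3$, or that $Q$ has at most one positive eigenvalue on the direction space of $S$. Then $\ell_V=f_S$. If, in addition, $S$ is affinely isomorphic to a product of $k$ simplices, then $\ell_{2k}=f_S$.
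\end{proposition}

\begin{proof}
Let $a$ be an affine minorant of $q$, and let $p$ be the restriction of $q-a$ to $\aff S$. The form $\widehat p$ is defined on a space of dimension $\dim S+1$. On the hyperplane $x_0=0$, it is the restriction of $Q$ to the direction space. So $\widehat p$ has rank at most four or has at most two positive eigenvalues. The same is true of the copositive matrix $M(p)$, and Theorem~\ref{thm:inertia} gives $M(p)\in\SPN^N$. By \eqref{eq:vertex}, $\ell_V\ge a$. Taking the supremum over $a$ yields $\ell_V=f_S$.

Now let $S$ be a product of $k$ simplices. A vertex $v^i$ selects one vertex in each factor. Let $\lambda_i(x)$ be the product of the $k$ corresponding barycentric coordinates of $x$. On $\aff S$ we have $e^T\lambda(x)=1$ and $V\lambda(x)=x$, so
\[
p(x)=\lambda(x)^TM(p)\lambda(x).
\]
The positive semidefinite part of $M(p)$ contributes a sum of squares of degree at most $2k$. The nonnegative part contributes a nonnegative combination of products of at most $2k$ facet functions. Thus $p\in T_{2k}(S)$, and Lemma~\ref{lem:dual} applies.
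\end{proof}

\begin{corollary}\label{cor:hull}
For every polytope $S$ of dimension at most three,
\[
\conv\{(x,xx^T):x\in S\}=\{(V\Lambda e,V\Lambda V^T):\Lambda\in\cD^N,\ e^T\Lambda e=1\}.
\]
If $S$ is affinely isomorphic to $[0,1]^3$, this set also equals $\{(L(x),L(xx^T)):L\in\cL_6\}$.
\end{corollary}

\begin{proof}
The hull is compact and convex, and it is contained in each of the other two sets. By Proposition~\ref{prop:exact}, every linear function of $(x,X)$ has the same infimum on these sets as on the hull.
\end{proof}

With $k=1$, Proposition~\ref{prop:exact} says that the ordinary doubly nonnegative relaxation induces the convex envelope on a simplex of any dimension, provided that $Q$ has at most one positive eigenvalue on the direction space. This complements the convex case in~\cite[Proposition 4.1]{Y}. The smallest inertia covered by neither result already admits a counterexample.

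\begin{example}\rm
For small $\eta>0$, the matrix $Q=H+\eta ee^T$ is copositive, lies outside $\SPN^5$, and has three positive and two negative eigenvalues. The inverse of $H$ is the circulant with first row $(0,0,\frac12,\frac12,0)$, and
\[
Q^{-1}=H^{-1}-\frac{\eta}{1+5\eta}\,ee^T .
\]
So $w^TQ^{-1}w$ is negative at $w=e^1$ and positive at $w=e$. It therefore vanishes at some $w$ with positive entries. On the hyperplane $w^Tx=0$, the matrix $Q$ then has two positive eigenvalues, one negative eigenvalue and one zero eigenvalue. On the simplex $S=\{x\ge0:w^Tx=1\}$, the function $q(x)=x^TQx$ is nonnegative but does not lie in $T_2(S)$. Hence $\ell_2\ne f_S$ by Lemma~\ref{lem:dual}.
\end{example}

For polygons we use a theorem of Scheiderer~\cite{Sch}: every polynomial that is nonnegative on a convex polygon $P$ belongs to $T_r(P)$ for some $r$, which depends on the polynomial. For quadratics, this dependence can be removed.

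\begin{proposition}\label{prop:polygon}
If $S$ is a polygon, there is an $r$ such that $\ell_r=f_S$ for every $q$.
\end{proposition}

\begin{proof}
The quadratics on $\aff S$ that are nonnegative on $S$ form a closed pointed cone. By Lemma~\ref{lem:dual}, it suffices to place all of its extreme rays in one $T_r(S)$. Let $p$ span an extreme ray. If $\widehat p$ has at most one negative eigenvalue, then $p\in T_2(S)$ by Lemma~\ref{lem:oneneg}.

Otherwise, the ternary form $\widehat p$ is not positive semidefinite on any two-dimensional subspace. So there is no line on which $p$ is the square of an affine function. It follows that every zero of $p$ in $S$ is a vertex, and that at such a vertex $p$ has positive derivative along both incident edges. Let $Z$ be the set of these zeros. Near each $v\in Z$, we have $p(x)\ge\kappa\|x-v\|$ on $S$ for some $\kappa>0$. Hence every quadratic $p'$ that vanishes on $Z$ satisfies $p\pm\eta p'\ge0$ on $S$ for small $\eta>0$. By extremality, $p'$ is a multiple of $p$.

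Thus $Z$ determines the ray, and only finitely many extreme rays lie outside $T_2(S)$. Apply Scheiderer's theorem to each of them and take the largest degree.
\end{proof}

\section{Inexact Relaxations}\label{sec:inexact}

We construct three obstructions. The first transplants the Horn matrix to any proper cone of dimension at least five.

\begin{lemma}\label{lem:flag}
Let $C\subseteq\R^k$ be a proper cone generated by nonzero vectors $y^1,\ldots,y^N$, where $k\ge5$. There is a quadratic form $p\ge0$ on $C$ such that the matrix of $\lambda\mapsto p(\sum_i\lambda_iy^i)$ is not in $\SPN^N$. In particular, $p\notin\cT(C)$.
\end{lemma}

\begin{proof}
Choose faces $\{0\}=F_0\subset F_1\subset\cdots\subset F_k=C$ with $\dim F_i=i$, and choose one generator in each $F_i\setminus F_{i-1}$. These $k$ generators form a basis, which we take to be $e^1,\ldots,e^k$. Any generator in $F_i\setminus F_{i-1}$ has a positive $i$th coordinate, and its later coordinates are zero. Let $D_t=\diag(t,t^2,\ldots,t^k)$. As $t\to\infty$, each vector $D_ty^j/\|D_ty^j\|$ converges to one of $e^1,\ldots,e^k$.

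Take a strictly copositive $M\notin\SPN^k$. The form $y^TMy$ is positive on a neighborhood of the unit simplex. Hence $p(y)=y^TD_tMD_ty$ is nonnegative on $C$ for large $t$. The matrix in the statement has $D_tMD_t\notin\SPN^k$ as a principal submatrix, so it is not in $\SPN^N$. Finally, every form in $\cT(C)$ yields a matrix in $\SPN^N$, because facet functions are nonnegative on the generators.
\end{proof}

The second obstruction arises in dimension three, at the point where the extension of an edge meets the extension of a facet.

\begin{lemma}\label{lem:edge}
Let $P\subseteq\R^3$ be a three-dimensional polytope. Suppose that an edge $E$ is disjoint from a facet $F$ and is not parallel to it. Then there are quadratics $p_\varepsilon$, all with the same quadratic part, such that for every $r$ and all sufficiently small $\varepsilon>0$,
\[
p_\varepsilon\ge0\text{ on }P\qquad\text{and}\qquad p_\varepsilon\notin T_r(P).
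\]
\end{lemma}

\begin{proof}
Let $g_1,g_2$ define the two facets containing $E$, and let $g_3$ define $F$. Since $E$ is not parallel to $F$, these three functions have linearly independent gradients and a common zero $z$. Scale $g_1$ and $g_2$ so that they agree at a relative interior point of $F$. Put
\[
h=g_1-g_2,\qquad m=g_1+g_2 .
\]
On $P$ we have $|h|\le m$, and $m$ vanishes only on $E$. As $E\cap F=\emptyset$, there is $\delta>0$ with $\max\{m,g_3\}\ge\delta$ on $P$. For $0<\varepsilon\le\delta/2$, define
\[
p_\varepsilon=h^2+g_3m+2\varepsilon h+\frac{\varepsilon^2}{\delta}\,m .
\]
At points of $P$ where $g_3\ge\delta$, we have $g_3m+2\varepsilon h\ge0$. At points of $P$ where $m\ge\delta$, we have $p_\varepsilon\ge(h+\varepsilon)^2$. So $p_\varepsilon\ge0$ on $P$. Also, $p_\varepsilon$ vanishes on $E$, and
\begin{equation}\label{eq:grad}
\nabla p_\varepsilon(z)=2\varepsilon\nabla h+\frac{\varepsilon^2}{\delta}\nabla m,\qquad \nabla h\ne0 .
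\end{equation}

Fix $r$, and suppose that $p_\varepsilon=\sum_\beta g^\beta\sigma_\beta$ is a representation in $T_r(P)$. On $P$, every term lies between $0$ and $p_\varepsilon$. We show that every term has gradient $O(\varepsilon^2)$ at $z$, with a constant independent of $\varepsilon$ and of the representation. There are three cases.

\emph{Case 1: $\beta_1=\beta_2=0$.} Then $g^\beta>0$ on the relative interior of $E$. So $\sigma_\beta$ vanishes on $E$, and hence on the line through $E$, which contains $z$. A sum of squares has zero gradient at each of its zeros. Thus the term has zero gradient at $z$.

\emph{Case 2: $\beta_1+\beta_2+\beta_3\ge2$.} Then $g^\beta$ has two factors that vanish at $z$, and the gradient is again zero.

\emph{Case 3: $\beta_1+\beta_2=1$ and $\beta_3=0$.} The gradient of the term at $z$ is $\sigma_\beta(z)\nabla(g^\beta)(z)$. The line $\{h=g_3=0\}$ contains $z$ and meets the relative interior of $F$. Fix a nondegenerate compact segment $\Gamma$ of this line inside the relative interior of $F$. On $\Gamma$, the product $g^\beta$ is positive and $p_\varepsilon=\varepsilon^2m/\delta$. Hence $\max_\Gamma|\sigma_\beta|=O(\varepsilon^2)$. This maximum is a norm on the polynomials of degree at most $r$ on the line, so $\sigma_\beta(z)=O(\varepsilon^2)$.

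Summing over $\beta$ gives $\nabla p_\varepsilon(z)=O(\varepsilon^2)$. For small $\varepsilon$, this contradicts \eqref{eq:grad}.
\end{proof}

These two lemmas and a construction in the plane cover all cones with at least five facets.

\begin{proposition}\label{prop:five}
If a proper cone $C\subseteq\R^k$ has at least five facets, then some quadratic form is nonnegative on $C$ and does not belong to $\cT(C)$.
\end{proposition}

\begin{proof}
Necessarily $k\ge3$. The case $k\ge5$ is Lemma~\ref{lem:flag}.

Let $k=4$, and let $P$ be a bounded cross-section of $C$. If each facet of $P$ omitted only one vertex, then distinct facets would omit distinct vertices. The linear forms defining the facets of $C$ would then be linearly independent, which is impossible for five forms on $\R^4$. So some facet $F$, defined by $g\ge0$, omits at least two vertices. If $g$ takes only one positive value on the vertices, the face on which $g$ is maximal contains an edge. Otherwise, some vertex satisfies $0<g<\max_Pg$, and $g$ increases along an edge leaving that vertex. In both cases there is an edge $E$ disjoint from $F$.

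The linear spans of $E$ and $F$ in $\R^4$ meet in a line through the origin. Choose a linear form that is positive on $C\setminus\{0\}$ and does not vanish on this line. In the cross-section where this form equals one, the edge and the facet corresponding to $E$ and $F$ are disjoint and not parallel. Lemma~\ref{lem:edge} with $r=2$ and \eqref{eq:hom} give the assertion.

Let $k=3$. Choose two disjoint edges of a bounded cross-section. Their four endpoints generate a cone that is linearly isomorphic to the cone over a square. So $C$ is linearly isomorphic to the homogenization of a polygon $P$ in the $(s,t)$-plane that has $\{1\}\times[-1,1]$ and $\{-1\}\times[-1,1]$ as edges. There is at least one further vertex, and every further vertex satisfies $|s|<1<|t|$. Let $\tau>0$ be the minimum of $(1-s^2)/(t^2-1)$ over the further vertices, and put
\[
p=(1-s^2)+\tau(1-t^2).
\]
This function is concave and nonnegative at all vertices, so $p\ge0$ on $P$. It vanishes at five or more vertices, and every term of a representation in $T_2(P)$ would have to vanish there too. But a nonzero affine function vanishes at no more than two vertices, so a product of two such functions vanishes at no more than four. Hence $p\notin T_2(P)$.
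\end{proof}

The third obstruction comes from magnifying a neighborhood of a vertex. In the limit the polytope becomes an unbounded polyhedron, on which higher levels certify no more quadratics than level two.

\begin{lemma}\label{lem:vertex}
Let $P\subseteq\R^d$ be a $d$-dimensional polytope with a vertex that lies on at least four facets. Then the conclusion of Lemma~\ref{lem:edge} holds for $P$.
\end{lemma}

\begin{proof}
Place the vertex at the origin. Let $I$ index the facets through it, so that $g_j$ is linear for $j\in I$. Put $K=\{x:g_j(x)\ge0,\ j\in I\}$. The cone $\widehat K=\R_+\times K$ has at least five facets. By Proposition~\ref{prop:five} and \eqref{eq:hom}, there is a quadratic $p\ge0$ on $K$ with $p\notin T_2(K)$. The quadratics
\[
p_\varepsilon(x)=\varepsilon^2p(x/\varepsilon)
\]
have the same quadratic part, and they are nonnegative on $K\supseteq P$.

Suppose that $p_\varepsilon\in T_r(P)$ for a fixed $r$ and a sequence $\varepsilon\to0$. Replacing $x$ by $\varepsilon x$ gives
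\[
p(x)=\sum_{|\beta|\le r}\sigma^\varepsilon_\beta(x)\prod_{j\in I}g_j(x)^{\beta_j}\prod_{j\notin I}g_j(\varepsilon x)^{\beta_j},
\]
where each $\sigma^\varepsilon_\beta$ is a sum of squares of degree at most $r-|\beta|$. Fix a closed ball in the interior of $K$. For small $\varepsilon$, all the affine factors are bounded below on this ball by a fixed positive constant. So the polynomials $\sigma_\beta^\varepsilon$ are uniformly bounded on the ball, and along a subsequence they converge to sums of squares. Since $g_j(0)>0$ for $j\notin I$, the limit shows that $p\in T_r(K)$.

In a representation of $p$ in $T_r(K)$, the leading form of each nonzero term is nonzero and nonnegative on the full-dimensional cone $K$. The leading forms of the terms of highest degree therefore cannot cancel. So every term has degree at most two, and $p\in T_2(K)$. This is a contradiction.
\end{proof}

\section{Classification of Feasible Regions}\label{sec:class}

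\subsection{Doubly Nonnegative Relaxations}

The first theorem applies to both bounded and unbounded feasible regions.

\begin{theorem}\label{thm:dnn}
The following are equivalent.
\begin{enumerate}
\item $\ell_2=f_S$ for every $q$ such that $y^TQy\ge0$ on the recession cone of $S$.
\item The homogenization $\widehat S$ has at most four facets.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\widehat S$ has $s\le4$ facets, and view $\widehat S$ as a subset of $\R^{n+1}_+$. Let $Y$ be the matrix of a functional in $\cL_2$. By Lemma~\ref{lem:intrinsic}, the range of $Y$ lies in the span of $\widehat S$. Choose one coordinate defining each facet, and let $G:\R^{n+1}\to\R^s$ be the projection onto these coordinates. Since $\widehat S$ is pointed, $G$ is injective on its span.

We have $GYG^T\in\cD^s=\CP^s$, so $GYG^T=\sum_iw^i(w^i)^T$ with $w^i\ge0$. Each $w^i$ lies in the range of $GYG^T$. Hence $w^i=Gy^i$ for some $y^i$ in the span of $\widehat S$, and $w^i\ge0$ means that $y^i\in\widehat S$. By injectivity, $Y=\sum_iy^i(y^i)^T\in\CP^{n+1}$. So the doubly nonnegative and copositive relaxations have the same feasible set. Under the assumption on $Q$, the copositive relaxation induces $f_S$ by~\cite[Propositions 5.4 and 5.6]{Y}.

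Suppose instead that $\widehat S$ has at least five facets. By Proposition~\ref{prop:five} and \eqref{eq:hom}, there are an objective $q$ and a constant $a$ such that $q-a\ge0$ on $S$ and $q-a\notin T_2(S)$. Since $q$ is bounded below on $S$, it has no recession direction of negative curvature. By Lemma~\ref{lem:dual}, $\ell_2(\tilde x)<a\le f_S(\tilde x)$ for some $\tilde x\in S$.
\end{proof}

This settles the unbounded case with $n=4$. There $\widehat S=\{(x_0,x)\in\R^5_+:Ax=bx_0\}$, and exactness fails precisely when the five nonnegativity constraints define five distinct facets. The additional assumption in~\cite[Corollary 5.3]{Y} makes the constraint $x_0\ge0$ redundant. It cannot simply be dropped, as $S=\{x\in\R^4_+:x_1+x_2=x_3+x_4\}$ shows.

In vertex weights, only the dimension matters.

\begin{theorem}\label{thm:vertex}
Let $S$ be a polytope. Then $\ell_V=f_S$ for every $q$ if and only if $\dim S\le3$.
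\end{theorem}

\begin{proof}
Sufficiency is part of Proposition~\ref{prop:exact}. If $\dim S\ge4$, apply Lemma~\ref{lem:flag} to $\widehat S$ with the generators $(1,v^i)$. It gives an objective $q$ and a constant $a$ such that $q-a\ge0$ on $S$ and $M(q-a)\notin\SPN^N$. So there is $\Lambda\in\cD^N$ with $e^T\Lambda e=1$ and $\langle M(q-a),\Lambda\rangle<0$. By \eqref{eq:vertex}, the point $\tilde x=V\Lambda e\in S$ satisfies $\ell_V(\tilde x)<a\le f_S(\tilde x)$.
\end{proof}

\subsection{Higher Levels}

\begin{theorem}\label{thm:levels}
For a polytope $S$, the following are equivalent.
\begin{enumerate}
\item There is an $r$ such that $\ell_r=f_S$ for every $q$.
\item For every $q$, there is an $r$ such that $\ell_r=f_S$.
\item Either $\dim S\le2$, or $S$ is affinely isomorphic to a tetrahedron, a product of a triangle and a segment, or $[0,1]^3$.
\end{enumerate}
For these three solids one can take $r=2$, $r=4$ and $r=6$, respectively.
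\end{theorem}

\begin{proof}
Assertion 3 implies assertion 1, with the stated values of $r$, by Propositions~\ref{prop:exact} and~\ref{prop:polygon}. Assertion 1 clearly implies assertion 2.

Assume assertion 2, and let $\dim S\ge3$. Then no family $p_\varepsilon$ as in Lemmas~\ref{lem:edge} and~\ref{lem:vertex} exists on $S$. Indeed, its members would have the form $q-a_\varepsilon$ for a single objective $q$ and affine minorants $a_\varepsilon$. By Lemma~\ref{lem:dual}, this $q$ would satisfy $\ell_r\ne f_S$ for every $r$.

By Lemma~\ref{lem:vertex}, every vertex lies on at most three facets. So $\dim S=3$ and $S$ is simple. By Lemma~\ref{lem:edge}, every edge is parallel to every facet that it does not meet.

Let $g$ be a facet function, scaled so that $\max_Sg=1$. If a vertex satisfied $0<g<1$, then $g$ would increase along some edge leaving that vertex. This edge would be disjoint from the facet and not parallel to it. Hence $g$ takes only the values $0$ and $1$ on the vertices.

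Fix a vertex, and use its three scaled facet functions as coordinates $y_1,y_2,y_3$ on $\aff S$. The vertex is then the origin, and its neighbors are $e^1,e^2,e^3$. Any other scaled facet function equals $1$ at the origin and $0$ or $1$ at each $e^i$. So it has the form $1-\sum_{i\in J}y_i$ for a nonempty set $J\subseteq\{1,2,3\}$. The vertex $e^i$ lies on exactly three facets, two of which pass through the origin. Therefore $i$ belongs to exactly one of the sets $J$. These sets thus partition $\{1,2,3\}$, and $S$ is the corresponding product of simplices. This is assertion 3.
\end{proof}

The last paragraph of the proof is a special case of the description of simple $0/1$-polytopes by Kaibel and Wolff~\cite{KW}.

The property in Theorem~\ref{thm:levels} is not determined by the combinatorial type of $S$. A frustum of a square pyramid is even projectively equivalent to the cube. Yet degree six suffices on the cube, while on the frustum some quadratic has an envelope that no level attains. The negative assertions also hold for any weaker hierarchy, such as the one of Putinar type.

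\section{Concluding Remarks}\label{sec:conc}

Theorem~\ref{thm:inertia} shows that Diananda's decomposition needs only a bound on the rank, and not on the order. For this reason a single doubly nonnegative matrix, indexed by the vertices, gives all quadratic envelopes on polytopes of dimension at most three. On products of simplices the vertex weights can be chosen as polynomials in $x$, and the certificate transfers to the moment hierarchy. On the remaining three-dimensional polytopes, no level of that hierarchy matches the vertex formulation.

Several questions remain open. By Theorem~\ref{thm:dnn}, degree two is not enough on the prism or the cube, but we do not know whether the degrees four and six are minimal. Proposition~\ref{prop:polygon} gives no explicit degree for a polygon. Finally, Theorem~\ref{thm:levels} concerns polytopes, and we have not classified the unbounded polyhedra on which a fixed higher level is exact.

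\end{document}
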